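# UNIFORM LAST-ITERATE RESIDUAL BOUNDS FOR A HYBRID STEEPEST DESCENT METHOD FOR NONEXPANSIVE SEMIGROUPS, MONOTONE INCLUSIONS AND SYSTEMS OF EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li and Gao proved strong convergence, without a rate, of a hybrid steepest descent scheme in Hilbert space. Its limit is a common solution of a semigroup fixed point problem, two monotone inclusions and finitely many equilibrium problems. Assuming that a common solution exists and that the parameters stay away from the ends of their ranges, we bound the residual of every iterate, uniformly over all problems of a given size. The bound has order $\varepsilon_n^{1/4}$, where $\varepsilon_n$ is computed from the viscosity coefficients and the increments of the other parameters and of the means. The increments need not be summable, and the exponent $1/4$ is best possible. If the weights may jump, there is in general no uniform rate. For convex minimization data with bounded step sizes, however, a uniform rate survives arbitrary jumps of the step sizes and weights. We obtain a polynomial rate for left invariant means, and a logarithmic rate for slowly varying means.

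**Keywords:** *Nonexpansive semigroup; left regular means; equilibrium problem; forward-backward step; hybrid steepest descent; last-iterate rate; hole-filling.*

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and the following data are given.

**(D1)** Bifunctions $\Theta_1,\dots,\Theta_m:C\times C\to\mathbb R$, with $m\ge1$. Each satisfies $\Theta(x,x)=0$, $\Theta(x,y)+\Theta(y,x)\le0$ and $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$, and is convex and lower semicontinuous in its second variable. We put $EP(\Theta)=\{x\in C:\Theta(x,y)\ge0\ \forall y\in C\}$. The resolvent $J_r^\Theta x$ is the point $z\in C$ with $r\Theta(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

**(D2)** Mappings $A,B:C\to H$ that are inverse strongly monotone with constants $\alpha_1,\alpha_2>0$. For $A$ this means $\langle Ax-Ay,x-y\rangle\ge\alpha_1\|Ax-Ay\|^2$. Also given are maximal monotone operators $M,W$ with domains in $C$. We write $J_r^M=(I+rM)^{-1}$.

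**(D3)** A semigroup $S$ and nonexpansive mappings $T_t:C\to C$ with $T_{st}=T_sT_t$, whose common fixed point set is $\mathrm{Fix}(S)$. Also given are means $\mu_n$ on a space $X$ of bounded functions on $S$. The space $X$ contains the constants and the functions $t\mapsto\langle T_tx,y\rangle$, and is invariant under the translations $(l_sh)(t)=h(st)$. The mapping $T_\mu$ is defined by $\langle T_\mu x,y\rangle=\mu_t\langle T_tx,y\rangle$. The means are *left regular* if $\|l_s^*\mu_n-\mu_n\|\to0$ for every $s$.

**(D4)** A $\kappa$-strongly monotone, $L_F$-Lipschitz mapping $F:H\to H$ and a $\gamma$-Lipschitz mapping $f:C\to H$, with $\gamma<\kappa$.

We always assume that
$$\Omega=\mathrm{Fix}(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\cap\bigcap_{k=1}^mEP(\Theta_k)\ne\emptyset .$$
This set is closed and convex, and $F-f$ is strongly monotone and Lipschitz on it. Hence exactly one $q\in\Omega$ satisfies
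$$\langle Fq-f(q),z-q\rangle\ge0,\qquad\forall z\in\Omega.\tag{1.1}$$

To approximate $q$, Li and Gao [1] introduced the scheme
$$\begin{cases}u_n=J^{\Theta_m}_{r_{m,n}}\cdots J^{\Theta_1}_{r_{1,n}}x_n,\\ y_n=\delta_nJ^M_{\xi_n}(u_n-\xi_nAu_n)+(1-\delta_n)J^W_{s_n}(u_n-s_nBu_n),\\ x_{n+1}=\eta_nf(y_n)+\beta_nx_n+((1-\beta_n)I-\eta_nF)T_{\mu_n}y_n.\end{cases}\tag{1.2}$$
Their two scalar multipliers are absorbed here in $f$ and $F$, and $\gamma<\kappa$ is the inequality used in their proof. Our standing condition on the parameters is that, for some $b\in(0,\frac12)$ and all $n,k$,

**(B)** $\quad\beta_n,\delta_n\in[b,1-b],\quad \xi_n/\alpha_1,\ s_n/\alpha_2\in[b,2-b],\quad r_{k,n}\ge b,\quad 0\le\eta_n\to0.$

**Theorem 1.1** ([1]). *Let $F$ be bounded, linear and strongly positive, and let $f$ be a positive multiple of a contraction of $C$. Assume (B), $\sum\eta_n=\infty$ and left regularity. Assume also that $\|\mu_{n+1}-\mu_n\|$ and the increments of $\delta_n,\xi_n,s_n,r_{k,n}$ tend to zero. Then $x_n\to q$.*

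Condition (C4) of [1] prints $\eta_n$ where the proof uses $\xi_n$; we have stated the version used in the proof. Abstract results with similar slow variation hypotheses are discussed by Aoyama and Kimura [2]. The method of Maingé [3], developed for sequences of mappings by Aoyama and Kohsaka [4], avoids such hypotheses. These results do not say from which index onward the iterates nearly solve the problems.

For one fixed mapping and a special choice of coefficients, this question has a sharp answer (see also Sabach and Shtern [6]).

**Theorem 1.2** (Lieder [5]). *If $T:H\to H$ is nonexpansive, $Tq=q$ and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n$, then $\|x_n-Tx_n\|\le2\|x_0-q\|/(n+1)$.*

Rates for perturbed or varying mappings were obtained by Bravo, Cominetti and Pavez-Signé [7], Cheval [8], and Dumitru and Leuştean [9]. They rely on closeness to a fixed mapping or on summability conditions. For a proximal point method whose increments merely tend to zero, Dinis and Pinto [10] obtained rates of metastability. For projections onto subspaces in a fixed cyclic order, dimension-free bounds on the individual residuals are due to Evron et al. [11] and to Reich and Zalas [12]. In (1.2), by contrast, the mappings are nonlinear and need not converge or repeat.

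There can be no uniform rate for $\|x_n-q\|$ itself. Take $H=\mathbb R$, $A=B=aI$, $F=I$, $f\equiv1$, $x_1=1$, and let the other data be trivial. Then $q=0$, but each fixed iterate tends to $1$ as $a\downarrow0$. We therefore estimate residuals.

**Definition 1.3.** For $y\in C$ put
$$\mathrm{Res}(y)=\sum_{k=1}^m\|y-J_1^{\Theta_k}y\|+\|y-J^M_{\alpha_1}(y-\alpha_1Ay)\|+\|y-J^W_{\alpha_2}(y-\alpha_2By)\|.$$
The *residual at step $n$* is
$$\rho_n=\mathrm{Res}(y_n)+\|y_n-T_{\mu_n}y_n\|+\|x_n-y_n\|.$$
A *size* of the problem is a number $R$ such that
$$\|x_n-q\|\le R,\qquad\|f(y_n)-FT_{\mu_n}y_n\|\le R\qquad\text{for all }n.$$
The variation of the parameters is measured by
$$\Delta_n=|\delta_{n+1}-\delta_n|+\frac{|\xi_{n+1}-\xi_n|}{\xi_n}+\frac{|s_{n+1}-s_n|}{s_n}+\sum_{k=1}^m\frac{|r_{k,n+1}-r_{k,n}|}{r_{k,n}}.$$
For a nonnegative sequence $(a_j)$ put
$$[a_j]_n=\min_{1\le L\le n}\max\{1/L,\ a_{n-L+1},\dots,a_n\}.$$

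If $a_j\to0$, then $[a_j]_n\to0$. If $a_j=O(j^{-p})$ with $0<p\le1$, then $[a_j]_n=O(n^{-p})$.

We prove three results under (B).

1. Theorem 3.1 gives $\rho_n\le KR\,[\eta_j+\Delta_j+\|\mu_{j+1}-\mu_j\|^{2/3}]_n^{1/4}$, where $K$ depends only on $b$ and $m$. So the hypotheses of Theorem 1.1 already force a uniform rate.
2. Theorem 3.2 removes $\Delta_j$ altogether, at the price of a slower rate, for convex minimization data with bounded step sizes.
3. Theorem 3.3 shows that $1/4$ cannot be increased, and that $\Delta_j$ cannot be removed for general data.

Several ideas are borrowed. The qualitative part of Theorem 3.1 follows [3]. Bounding individual residuals by the square root of the displacement of a whole sweep is a device used in [11]. Theorem 3.2 adapts Widman's hole-filling technique [13] from elliptic regularity theory. The example in Theorem 3.3 moves a vector along an orthonormal sequence with little loss of norm, as in the work of Paszkiewicz and of Kopecká and Müller [14] on products of projections.

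## 2. PRELIMINARIES

The letters $c,K$ denote positive constants depending only on $b$ and $m$. They may change from line to line, and $U\lesssim V$ means $U\le KV$.

**Lemma 2.1** ([15], [16], [17]).

(i) *Resolvents of a maximal monotone operator are firmly nonexpansive, and $\|J_{r'}x-J_rx\|\le|1-r'/r|\,\|x-J_rx\|$.*

(ii) *The mappings $J_r^\Theta$ are the resolvents of a maximal monotone operator with domain in $C$ and zero set $EP(\Theta)$. The fixed point set of $J_r^M(I-rA)$ is $(A+M)^{-1}(0)$.*

(iii) *If $T:C\to H$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.*

(iv) *If $h:H\to\mathbb R$ is convex with nonexpansive gradient, then $I-\nabla h=\mathrm{prox}_\psi:=(I+\partial\psi)^{-1}$ for some proper lower semicontinuous convex $\psi$.*

(v) *$T_\mu$ is a nonexpansive self-mapping of $C$ that fixes each point of $\mathrm{Fix}(S)$. If $\mu$ is left invariant, then $T_\mu C\subset\mathrm{Fix}(S)$.*

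For $y\in C$ put
$$h_n(y)=2\langle y-T_{\mu_n}y,y-q\rangle=\|y-T_{\mu_n}y\|^2+\|y-q\|^2-\|T_{\mu_n}y-q\|^2 .$$
Let $\sigma_n=\|\mu_{n+1}-\mu_n\|^{2/3}$. For the Cesàro means $T_{\mu_n}=\frac1n\sum_{t=1}^nT^t$ we may use $\sigma_n=3/(n+1)$ instead.

**Lemma 2.2.** *Let $y\in C$ and $s\in S$.*

(i) $\|y-T_sy\|^2\le4h_n(y)+8\|y-q\|^2\|l_s^*\mu_n-\mu_n\|$.

(ii) *If $X$ is closed under pointwise minima and $\|l_s^*\mu_n-\mu_n\|\le1$, then $\|y-T_sy\|^2\le8h_n(y)$.*

(iii) $\|T_{\mu_{n+1}}y-T_{\mu_n}y\|\le\sigma_nh_n(y)^{1/2}+\sigma_n^{3/2}\|y-q\|$.

**Proof.** Let $\ell(t)=\|y-T_ty\|$ and $k(t)=2\langle y-T_ty,y-q\rangle$. Then $k\in X$ and $\mu_n(k)=h_n(y)$. Since $\|T_ty-q\|\le\|y-q\|$, we have $\ell^2\le k\le4\|y-q\|^2$. Nonexpansiveness gives $\ell(s)\le\ell(st)+\ell(t)$, so
$$a:=\tfrac12\ell(s)^2\le k(st)+k(t),\qquad\forall t\in S.$$
Applying $\mu_n$ proves (i).

The same inequality holds for $k'=\min(k,a)$. In case (ii),
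$$|(l_s^*\mu_n-\mu_n)(k')|=|(l_s^*\mu_n-\mu_n)(k'-a/2)|\le a/2.$$
Thus $a\le2h_n(y)+a/2$, which is (ii).

For (iii), apply $\mu_{n+1}-\mu_n$ to $\langle T_ty-q,z\rangle$ with $\|z\|\le1$. This bounds the left side by $\|\mu_{n+1}-\mu_n\|\,\|y-q\|$. For Cesàro means the left side is also at most $(\ell(n+1)+\mu_n(\ell))/(n+1)$. Averaging $\ell(n+1)\le\ell(t)+\ell(n+1-t)$ over $1\le t\le n$ gives $\ell(n+1)\le2\mu_n(\ell)$, and $\mu_n(\ell)\le h_n(y)^{1/2}$. ∎

**Lemma 2.3.** *Let $N:H\to H$ be nonexpansive and $\lambda\in[b,1-b]$. If $d=x-Nx$, $x'=x-\lambda d+e$ and $d'=x'-Nx'$, then*
$$\|d'\|^2\le\|d\|^2+b^{-2}\|e\|^2.$$

**Proof.** Expanding $\|Nx'-Nx\|^2\le\|x'-x\|^2$ gives $\|d'-d\|^2\le2\langle d'-d,e-\lambda d\rangle$. Hence
$$\lambda(\|d'\|^2-\|d\|^2)\le2\langle d'-d,e\rangle-(1-\lambda)\|d'-d\|^2\le\frac{\|e\|^2}{1-\lambda}.\qquad∎$$

Let $G_n:H\to C$ be the mapping defined by the first two lines of (1.2), so that $y_n=G_nx_n$. Replacing $(A,M)$ by $(A-Aq,M+Aq)$ leaves every mapping $J_r^M(I-rA)$ unchanged, and likewise for $(B,W)$. We may therefore assume
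$$Aq=Bq=0,\qquad0\in Mq\cap Wq.$$

The evaluation of $G_nx$ now consists of $m+4$ *elementary steps* and one convex combination. The $i$-th step has the form
$$a_i\mapsto a_i^+=a_i+\lambda_i(\pi_i-a_i),\qquad\pi_i=J_ia_i,\qquad\lambda_i\in[b,2-b],$$
where $J_i$ is firmly nonexpansive and fixes $q$. For the $m+2$ resolvents, $\lambda_i=1$. For the forward step with $A$, we have $J_i=I-\alpha_1A$ and $\lambda_i=\xi_n/\alpha_1$, and similarly for $B$. Every step is nonexpansive, so $G_n$ is nonexpansive and fixes $q$. For all $z\in H$,
$$\|a_i^+-z\|^2=\|a_i-z\|^2-\lambda_i(2-\lambda_i)\|a_i-\pi_i\|^2-2\lambda_i\langle a_i-\pi_i,\pi_i-z\rangle.\tag{2.1}$$
Put $\Sigma_n(x)=\sum_i\|a_i-\pi_i\|^2$. All the points $a_i,\pi_i,a_i^+$ and $G_nx$ lie within $K\Sigma_n(x)^{1/2}$ of $x$.

**Lemma 2.4.** *For all $x\in H$ and all $n$:*

(i) $\|G_nx-q\|^2\le\|x-q\|^2-b^2\Sigma_n(x)$;

(ii) $\|x-G_nx\|^2+\mathrm{Res}(G_nx)^2\lesssim\Sigma_n(x)$;

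(iii) $\|G_{n+1}x-G_nx\|\lesssim\Delta_n\Sigma_n(x)^{1/2}$.

**Proof.** For $z=q$, the inner product in (2.1) is nonnegative by firm nonexpansiveness. Also $\lambda_i(2-\lambda_i)\ge b$. Add these inequalities along the two branches, whose weights are at least $b$, and use convexity of $\|\cdot\|^2$. This gives (i).

Suppose the step size $r$ of an elementary step is replaced by $r'$. Its value at the old input $a_i$ changes by at most $|1-r'/r|\,\|a_i-a_i^+\|$. This is Lemma 2.1(i) for resolvents, and is immediate for forward steps. The subsequent steps are nonexpansive and do not amplify the change. Changing the weight contributes at most $K|\delta_{n+1}-\delta_n|\Sigma_n(x)^{1/2}$. This proves (iii).

Now use the same observation with the new step sizes $1,\alpha_1,\alpha_2$, for which $|1-r'/r|\le1/b$. It shows that each summand of $\mathrm{Res}$, evaluated at the input of the corresponding step, is at most $K\Sigma_n(x)^{1/2}$. Each summand is $2$-Lipschitz, so (ii) follows. ∎

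We say that the problem has **convex minimization data** if the following hold:

- $\Theta_k(x,y)=g_k(y)-g_k(x)$, with $g_k:C\to\mathbb R$ convex and lower semicontinuous;
- $M$ and $W$ are subdifferentials of proper lower semicontinuous convex functions;
- $A$ and $B$ are restrictions to $C$ of gradients of convex functions on $H$, and these gradients are $1/\alpha_1$- and $1/\alpha_2$-Lipschitz.

The next lemma provides a single function that controls every $G_n$ relative to an arbitrary point $z$, which need not be a solution.

**Lemma 2.5.** *For convex minimization data with $r_{k,n}\le1/b$, there is a continuous convex $\Phi:H\to[0,\infty)$ with $\Phi(q)=0$ such that*
$$\|G_nx-z\|^2\le\|x-z\|^2-c\,\Phi(x)+K_0\Phi(z)\tag{2.2}$$
*for all $x,z\in H$ and all $n$. Here $K_0\ge1$ depends only on $b$ and $m$.*

**Proof.** By the hypotheses and Lemma 2.1(iv), $J_i=\mathrm{prox}_{r\psi_i}$, where $\psi_i$ is independent of $n$ and $r=r(i,n)\in[b,1/b]$. For the resolvent of $M$ we absorb $\alpha_1$ in $\psi_i$ and take $r=\xi_n/\alpha_1$, and similarly for $W$. For forward steps, $r=1$. Since $J_iq=q$, we may normalize so that $\min\psi_i=\psi_i(q)=0$. Define the Moreau envelopes and their sum by
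$$\Phi_i(z)=\min_{\bar z}\{\psi_i(\bar z)+\|z-\bar z\|^2\},\qquad\Phi=\sum_i\Phi_i.$$

Let $\bar z$ attain the minimum in $\Phi_i(z)$. As $a_i-\pi_i\in r\,\partial\psi_i(\pi_i)$,
$$\langle a_i-\pi_i,\pi_i-z\rangle\ge r\psi_i(\pi_i)-r\psi_i(\bar z)-\|a_i-\pi_i\|\,\|z-\bar z\|.$$
Insert this in (2.1) and apply Young's inequality:
$$\|a_i^+-z\|^2\le\|a_i-z\|^2-c\big(\|a_i-\pi_i\|^2+\psi_i(\pi_i)\big)+K\Phi_i(z).$$
Combining the steps as in Lemma 2.4(i), we obtain
$$\|G_nx-z\|^2\le\|x-z\|^2-c\Big(\Sigma_n(x)+\sum_i\psi_i(\pi_i)\Big)+K\Phi(z).$$
Finally, $\Phi_i(x)\le\psi_i(\pi_i)+\|x-\pi_i\|^2\le\psi_i(\pi_i)+K\Sigma_n(x)$. ∎

Lemma 2.4(i), (ii) and Lemma 2.5 remain true, with the same proofs, if the order of the $m$ equilibrium resolvents depends on $n$.

## 3. MAIN RESULTS

**Theorem 3.1.** *Assume (D1)–(D4), $\Omega\neq\emptyset$ and (B). Let the sequences be generated by (1.2) from $x_1\in H$. Then the problem has a finite size $R$, and the following hold.*

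(i) *If $\sum\eta_n=\infty$ and the means are left regular, then $x_n$, $y_n$ and $u_n$ converge strongly to $q$.*

(ii) *For every $n$,*
$$\rho_n\le KR\,\varepsilon_n^{1/4},\qquad\varepsilon_n=[\eta_j+\Delta_j+\sigma_j]_n,\tag{3.1}$$
*where $K$ depends only on $b$ and $m$.*

(iii) *For every $s\in S$ and every $n$,*
$$\|y_n-T_sy_n\|\le KR\,\varepsilon_n^{1/4}+3R\,\|l_s^*\mu_n-\mu_n\|^{1/2}.$$
*The last term may be omitted if $X$ is closed under pointwise minima and $\|l_s^*\mu_n-\mu_n\|\le1$.*

**Proof.** Put
$$N_n=T_{\mu_n}G_n,\quad w_n=N_nx_n,\quad d_n=x_n-w_n,\quad a_n=\|x_n-q\|^2,\quad g=f(q)-Fq.$$

**Step 1.** *The problem has a finite size.*

Let $\theta=(\kappa-\gamma)/2$ and $\lambda=\eta_n/(1-\beta_n)$. For large $n$ we have $\eta_n\le2b\theta/L_F^2$. Then $I-\lambda F$ has Lipschitz constant at most
$$(1-2\lambda\kappa+\lambda^2L_F^2)^{1/2}\le1-\lambda(\kappa-\theta).$$
From
$$x_{n+1}-q-\eta_ng=\beta_n(x_n-q)+(1-\beta_n)\big((I-\lambda F)w_n-(I-\lambda F)q\big)+\eta_n(f(y_n)-f(q))$$
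we get $\|x_{n+1}-q-\eta_ng\|\le(1-\theta\eta_n)\|x_n-q\|$. Hence $\|x_{n+1}-q\|\le\max\{\|x_n-q\|,\|g\|/\theta\}$ for large $n$, and a size exists.

If the restriction on $\eta_n$ holds from the start, one may take
$$R=\max\{R_0,\ \|g\|+(\gamma+L_F)R_0\},\qquad R_0=\max\{\|x_1-q\|,\ \|g\|/\theta\}.$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ also gives, for large $n$,
$$a_{n+1}\le(1-\theta\eta_n)a_n+2\eta_n\langle g,x_{n+1}-q\rangle.\tag{3.2}$$

**Step 2.** *Basic estimates.*

Define
$$D_n=2\langle d_n,x_n-q\rangle=\|d_n\|^2+\big(a_n-\|y_n-q\|^2\big)+\big(\|y_n-q\|^2-\|w_n-q\|^2\big).$$
The three terms on the right are nonnegative. Lemma 2.4 and $\|y_n-w_n\|\le\|d_n\|+\|x_n-y_n\|$ yield
$$\|d_n\|^2+\Sigma_n(x_n)+h_n(y_n)+\rho_n^2\lesssim D_n\le2R\|d_n\|.\tag{3.3}$$
The last line of (1.2) reads
$$x_{n+1}=x_n-(1-\beta_n)d_n+e_n,\qquad\|e_n\|\le R\eta_n.\tag{3.4}$$
Since $\|d_n\|^2\le D_n$, it follows that
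$$a_{n+1}\le a_n-b^2D_n+2R^2\eta_n.\tag{3.5}$$

Suppose now that $\varepsilon=[v_j]_n\le1$ for some sequence $v_j\ge\eta_j$, and let $L=\lceil1/\varepsilon\rceil$. By the definition of $[\,\cdot\,]_n$, we have $L\le n$ and $v_j\le\varepsilon$ for $n-L<j\le n$. Also $L\varepsilon\le2$. Summing (3.5) gives
$$\sum_{n-L<j\le n}D_j\lesssim R^2.\tag{3.6}$$

**Step 3.** *Proof of (ii) and (iii).*

By (3.3) and Lemma 2.2(i), (ii), it suffices to show $\|d_n\|^2\lesssim R^2\varepsilon_n$. Since $\|d_n\|\le 2R$, we may assume $\varepsilon:=\varepsilon_n\le1$. Take $L$ as in Step 2.

For $n-L<j<n$, put $\tilde d_j=x_j-N_{j+1}x_j$. Lemmas 2.2(iii) and 2.4(iii), together with (3.3), give
$$\zeta_j:=\|\tilde d_j-d_j\|\le\|G_{j+1}x_j-G_jx_j\|+\|T_{\mu_{j+1}}y_j-T_{\mu_j}y_j\|\lesssim\varepsilon D_j^{1/2}+\varepsilon^{3/2}R.$$
By (3.4), $x_{j+1}=x_j-(1-\beta_j)\tilde d_j+\tilde e_j$ with $\|\tilde e_j\|\le R\varepsilon+\zeta_j$. Applying Lemma 2.3 to $N_{j+1}$, we get
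$$\|d_{j+1}\|^2\le(\|d_j\|+\zeta_j)^2+b^{-2}(R\varepsilon+\zeta_j)^2\le\|d_j\|^2+K(\varepsilon D_j+\varepsilon^2R^2).$$
Here we used $\|d_j\|\le D_j^{1/2}$ and $2\varepsilon^{3/2}RD_j^{1/2}\le\varepsilon D_j+\varepsilon^2R^2$.

By (3.6), some $i\in(n-L,n]$ has $\|d_i\|^2\lesssim R^2/L\le R^2\varepsilon$. Sum the last display from $i$ to $n-1$ and use (3.6) again. This gives $\|d_n\|^2\lesssim R^2\varepsilon$.

**Step 4.** *Proof of (i).*

Let $a=\limsup a_n$ and
$$I_k=\{n:\eta_n>0,\ a_{n+1}\ge a_n-\eta_n/k\}.$$
Outside $I_k$ we have $a_{n+1}\le a_n-\eta_n/k$; when $\eta_n=0$ this follows from (3.5). Since $\sum\eta_n=\infty$, the set $I_k$ is infinite.

Choose $n'$ with $a_{n'}>a-1/k$ that exceeds some element of $I_k\cap[k,\infty)$. Let $n_k$ be the last element of $I_k$ before $n'$. Then $a_{n_k+1}\ge a_{n'}$, so $a_{n_k+1}\to a$.

By (3.5), $D_{n_k}\to0$. Thus $\rho_{n_k}$, $h_{n_k}(y_{n_k})$ and $x_{n_k+1}-x_{n_k}$ tend to zero, and $a_{n_k}\to a$. Pass to a subsequence with $y_{n_k}\rightharpoonup z$. Lemmas 2.1(ii), (iii) and 2.2(i) show that $z\in\Omega$. By (3.2),
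$$\theta a_{n_k}\le1/k+2\langle g,x_{n_k+1}-q\rangle.$$
Hence $\theta a\le2\langle g,z-q\rangle\le0$ by (1.1). So $x_n\to q$. Finally, $y_n$ and $u_n$ are no farther from $q$ than $x_n$ is. ∎

Step 3 rests on the near monotonicity of $\|d_j\|$, which is lost when the parameters jump. The next proof shows instead that the residuals cannot be concentrated in the last few steps.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that the problem has convex minimization data and that $r_{k,n}\le1/b$. No condition is placed on $\Delta_n$, and the order of the equilibrium resolvents may change arbitrarily with $n$. There are $c,K>0$, depending only on $b$ and $m$, such that the following hold for every $n$.*

(i) *If every $T_{\mu_j}$ maps $C$ into $\mathrm{Fix}(S)$, in particular if the means are left invariant, then*
$$\rho_n\le KR\,[\eta_j]_n^{\,c}.$$

(ii) *For arbitrary means,*
$$\rho_n\le KR\,\big(\log(2+1/\varepsilon_n')\big)^{-c},\qquad\varepsilon'_n=\big[\eta_j+\|\mu_{j+1}-\mu_j\|\big]_n.$$

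*Theorem 3.1(iii) holds with the respective bound in place of $KR\varepsilon_n^{1/4}$.*

**Proof.** Steps 1 and 2 of the preceding proof remain valid, and we keep their notation. Fix $n$. Let $\varepsilon=[\eta_j]_n$ in case (i) and $\varepsilon=\varepsilon_n'$ in case (ii). By (3.3) and Lemma 2.2, it is enough to bound $\|d_n\|^2$ by $KR^2\varepsilon^c$ and by $KR^2(\log(2+1/\varepsilon))^{-c}$, respectively. We may assume that $\varepsilon$ is smaller than a suitable absolute constant.

Put $L=\lceil1/\varepsilon\rceil$ and
$$E_j=\Phi(x_j)+\|d_j\|^2,\qquad V(l)=\sum_{n-l<j\le n}E_j\quad(1\le l\le L).$$
Then $\|d_n\|^2\le V(1)$. Taking $z=q$ in (2.2) gives $E_j\lesssim D_j$, so $V(L)\lesssim R^2$ by (3.6). Taking $z=x=x_j$ gives $\|x_j-y_j\|^2\lesssim E_j$, and hence $\|w_j-y_j\|^2\lesssim E_j$.

**Step 1.** *An inequality relative to an arbitrary point.*

Let $\|z-q\|\le R$. By (3.4),
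$$\|x_{j+1}-z\|^2\le\beta_j\|x_j-z\|^2+(1-\beta_j)\|w_j-z\|^2-b^2\|d_j\|^2+4R^2\eta_j.$$
With (2.2) this yields, for $n-L<j\le n$,
$$\|x_{j+1}-z\|^2\le\|x_j-z\|^2-cE_j+K_0\Phi(z)+\big(\|w_j-z\|^2-\|y_j-z\|^2\big)_++4R^2\varepsilon.\tag{3.7}$$

**Step 2.** *Proof of (i).*

Let $2l\le L$. Choose $i\in(n-2l,n-l]$ with $lE_i\le V(2l)-V(l)$, and take $z=x_i$. Since $w_i\in\mathrm{Fix}(S)$, we have $\|w_j-w_i\|\le\|y_j-w_i\|$. Therefore
$$\|w_j-x_i\|^2-\|y_j-x_i\|^2\le2\langle w_j-y_j,w_i-x_i\rangle\lesssim(E_iE_j)^{1/2}.$$
By Young's inequality, (3.7) becomes
$$\|x_{j+1}-x_i\|^2\le\|x_j-x_i\|^2-cE_j+K(E_i+R^2\varepsilon).$$
Sum over $i\le j\le n$. The initial distance is zero, so
$$V(l)\le K\big(V(2l)-V(l)+l\varepsilon R^2\big).$$
Add $KV(l)$ to both sides and put $\vartheta=K/(K+1)<1$. We get
$$V(l)\le\vartheta V(2l)+l\varepsilon R^2.$$
Iterating, $V(1)\le\vartheta^kV(2^k)+2^k\varepsilon R^2$. The choice $k=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ gives $V(1)\lesssim R^2\varepsilon^c$.

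**Step 3.** *A comparison point for (ii).*

Let $l\ge2$ satisfy $l^{17}\varepsilon\le1$, and put $l'=l^8\le L$. Set
$$T=T_{\mu_n}P_C,\qquad\Pi=\mathrm{prox}_{K_0\Phi/2}.$$
Both mappings are nonexpansive on $H$ and fix $q$. For $n-l'<j\le n$ we have $\|\mu_j-\mu_n\|\le l'\varepsilon$, so
$$\|w_j-Ty_j\|\le l'\varepsilon R.\tag{3.8}$$
The subgradient inequality at $\Pi z$ gives, for all $x,z\in H$,
$$\|x-\Pi z\|^2\le\|x-z\|^2-\|z-\Pi z\|^2-K_0\Phi(\Pi z)+K_0\Phi(x).\tag{3.9}$$
Use (2.2) with $\Pi z$ in place of $z$, and then (3.9). The terms $K_0\Phi(\Pi z)$ cancel, leaving
$$\|G_jx-\Pi z\|^2\le\|x-z\|^2+K_0\Phi(x).\tag{3.10}$$

Define an auxiliary sequence by
$$z_{n-l'+1}=x_{n-l'+1},\qquad z_{j+1}=\beta_jz_j+(1-\beta_j)T\Pi z_j.$$
It stays within $R$ of $q$. From (3.4), (3.8) and (3.10),
$$\|x_{j+1}-z_{j+1}\|^2\le\|x_j-z_j\|^2+K_0E_j+8l'\varepsilon R^2.$$
Put $i=n-l+1$. Summing over $n-l'<j<i$ and using $l'^2\varepsilon\le1/l$, we obtain
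$$\|x_i-z_i\|^2\lesssim V(l')-V(l)+R^2/l.\tag{3.11}$$

The numbers $\|z_j-T\Pi z_j\|$ are nonincreasing, by Lemma 2.3 with $e=0$. Moreover,
$$b^2\|z_j-T\Pi z_j\|^2\le\|z_j-q\|^2-\|z_{j+1}-q\|^2.$$
Hence $\|z_i-T\Pi z_i\|\lesssim R(l'-l)^{-1/2}\lesssim Rl^{-4}$.

Let $z=\Pi z_i$, so that $\|z-q\|\le R$. By (3.9) with $x=q$,
$$\|z_i-z\|^2+K_0\Phi(z)\le\|z_i-q\|^2-\|Tz-q\|^2\le2R\|z_i-Tz\|\lesssim R^2l^{-4}.\tag{3.12}$$
In particular, $\|z-Tz\|\lesssim Rl^{-2}$.

**Step 4.** *Proof of (ii).*

For $i\le j\le n$, (3.8) gives
$$\|w_j-z\|\le\|y_j-z\|+\|Tz-z\|+l'\varepsilon R\le\|y_j-z\|+KRl^{-2}.$$
Both $\|w_j-z\|$ and $\|y_j-z\|$ are at most $2R$. So (3.7) and (3.12) imply
$$\|x_{j+1}-z\|^2\le\|x_j-z\|^2-cE_j+KR^2l^{-2}.$$
Sum over these $l$ indices and use (3.11) and (3.12). The result is $V(l)\lesssim V(l^8)-V(l)+R^2/l$. As in Step 2, there is $\vartheta<1$, depending only on $b$ and $m$, such that
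$$V(l)\le\vartheta V(l^8)+R^2/l\qquad(l\ge2,\ l^{17}\varepsilon\le1).$$

Put $l_0=\lceil\log(1/\varepsilon)\rceil$ and $l_{k+1}=l_k^8$. Let $k$ be the largest index with $l_k^{17}\varepsilon\le1$; it exists because $\varepsilon$ is small. Then
$$V(1)\le V(l_0)\le\vartheta^kV(l_k)+2R^2/l_0.$$
Maximality gives $17\cdot8^{k+1}\log l_0>\log(1/\varepsilon)$, so $(\log(1/\varepsilon))^{1/2}\lesssim8^k$. Hence $V(1)\lesssim R^2(\log(1/\varepsilon))^{-c}$. ∎

**Theorem 3.3.** *Let $0\le p\le1$, and fix any semigroup and any sequence of means. Take*
$$m=1,\qquad\eta_n=\frac1{n+1},\qquad\beta_n=\frac12,\qquad\xi_n=s_n=r_{1,n}=\alpha_1=\alpha_2=1.$$
*There are $c_0>0$ and a sequence $\delta_n\in[\frac14,\frac34]$ with $|\delta_{n+1}-\delta_n|=O(n^{-p})$ that have the following property. For infinitely many $n$, some problem of size $2$, depending on $n$, satisfies*
$$\mathrm{Res}(y_n)\ge c_0n^{-p/4}.$$
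*In these problems $A$ and $B$ are linear, $M=W=0$, $\Theta_1$ comes from a convex function, and all $T_t$ equal one orthogonal projection.*

**Proof.** Fix a small $\epsilon>0$ with $1/\epsilon\in\mathbb N$. In this proof the implied constants are absolute; in particular they do not depend on $\epsilon$. For a large multiple $N$ of $1/\epsilon$ we construct one problem, together with the weights on $[\epsilon N,2N]$. Put
$$\ell=\lceil\epsilon^3N^p\rceil,\qquad t_j=\frac{2^j\ell}{\epsilon},\qquad\omega_j=\frac{\pi}{2t_j}\quad(j\ge1),$$
$$\omega_0=\epsilon\ell^{-1/2},\qquad\tau=\lceil4/\omega_0\rceil,\qquad\chi=\epsilon\ell^{-1/4}.$$
Let $Q$ be the largest integer with $t_Q\le\epsilon N$. For large $N$ we have $Q\ge1$ and $t_Q>\epsilon N/2$.

**Step 1.** *The operators $A$ and $B$.*

Regard $E_0=L^2((0,1);\mathbb C)$ as a real Hilbert space, and let $e_0$ be the constant function $1$. With new orthonormal vectors $e_1,\dots,e_Q,e_\perp$, put
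$$E=E_0\oplus\mathrm{span}\{e_1,\dots,e_Q\},\qquad C=H=E\oplus\mathbb Re_\perp .$$
Define skew operators on $E$ as follows. On $E_0$, let $(\Gamma_0h)(s)=\mathrm i\,\omega_0s\,h(s)$. For $1\le j\le Q$, let $\Gamma_je_j=\omega_je_{j-1}$ and $\Gamma_je_{j-1}=-\omega_je_j$. Each of these operators is zero on the orthogonal complement of the subspace where it was just defined. Put
$$Y_0=\sum_{j\text{ even}}\Gamma_j,\qquad Y_1=\sum_{j\text{ odd}}\Gamma_j,\qquad\Lambda=20(Y_0^*Y_0+Y_1^*Y_1).$$
The summands of each $Y_i$ act on mutually orthogonal subspaces, and $\omega_1\le\omega_0$. Consequently
$$\|Y_i\|\le\omega_0\le\epsilon,\qquad\|\Lambda\|\lesssim\omega_0^2,\qquad\|Y_ie_j\|\le\omega_j,\qquad\|\Lambda e_j\|\lesssim\omega_j^2\quad(j\ge1).\tag{3.13}$$

Let $Y(\delta)$ be affine in $\delta$, with $Y(\frac14)=Y_0$ and $Y(\frac34)=Y_1$. Set
$$A=2(\Lambda-Y(1)),\qquad B=2(\Lambda-Y(0))\quad\text{on }E,\qquad Ae_\perp=Be_\perp=0.$$
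Since $Y(1)=(3Y_1-Y_0)/2$, we have $8\|Y(1)x\|^2\le\langle\Lambda x,x\rangle$. For small $\epsilon$ we also have $\|\Lambda\|\le1/8$. Hence, for $x\in E$,
$$\|Ax\|^2\le8\|\Lambda x\|^2+8\|Y(1)x\|^2\le2\langle\Lambda x,x\rangle=\langle Ax,x\rangle .$$
The same holds for $B$. So $A$ and $B$ are $1$-inverse strongly monotone, and
$$U_n:=I-\tfrac12(\delta_nA+(1-\delta_n)B)=I+Y(\delta_n)-\Lambda$$
is nonexpansive on $E$.

**Step 2.** *The weights and a reference path.*

Call $\delta=\frac14$ the even mode and $\delta=\frac34$ the odd mode. A *ramp* passes from one mode to the other in $\ell$ equal steps. On $[\epsilon N,N)$ use the mode of parity opposite to $Q$, so that $Y(\delta_n)e_Q=0$.

From time $N$ on, we define the weights together with unit vectors $z_n$, starting at $z_N=e_Q$. The *error* of a stage is the sum of $\|z_{n+1}-U_nz_n\|$ over that stage. We estimate it by (3.13) and the inequality $\|e^\Gamma-I-\Gamma\|\le\|\Gamma\|^2$, valid for skew $\Gamma$.

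For $j=Q,Q-1,\dots,1$ in turn, perform stages (a) and (b).

(a) Ramp to the mode with the parity of $j$, keeping $z_n=e_j$. The error is $\lesssim\ell\omega_j\lesssim\epsilon2^{-j}$.

(b) Hold that mode for $t_j$ steps, with $z_{n+1}=e^{\Gamma_j}z_n$. This carries $e_j$ to $e_{j-1}$. For $j\ge2$ the error is $\lesssim t_j\omega_j^2\lesssim\epsilon2^{-j}$. For $j=1$ it is $\lesssim t_1\omega_0^2=2\epsilon$.

The path has now reached $e_0$. Finish with two more stages.

(c) Ramp to the even mode. Writing $Y(\delta_n)=\theta_nY_0+(1-\theta_n)Y_1$, put $z_{n+1}=e^{\theta_n\Gamma_0}z_n$. The error is $\lesssim\ell(\omega_1+\omega_0^2)\lesssim\epsilon$. This stage ends at a time $n_1$, with $z_{n_1}=e^{t_*\Gamma_0}e_0$ for some $t_*\ge0$.

(d) Hold the even mode for $\tau$ steps, with $z_{n+1}=e^{\Gamma_0}z_n$. The error is $\lesssim\tau\omega_0^2\lesssim\epsilon$. This stage ends at $n_2=n_1+\tau$, with
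$$z_{n_2}=e_*:=e^{(t_*+\tau)\Gamma_0}e_0.$$

The total error is $\lesssim\epsilon$. Also $n_2-N\lesssim t_Q\le\epsilon N$, so $n_2\le2N$. Keep $\delta_n$ constant up to time $2N$.

For $0\le t\le t_*$,
$$|\langle e^{t\Gamma_0}e_0,e_*\rangle|=\Big|\int_0^1\cos\big(\omega_0(t_*+\tau-t)s\big)\,ds\Big|\le\frac1{\omega_0\tau}\le\frac14.$$
Since $e_1,\dots,e_Q$ are orthogonal to $e_*$, it follows that
$$\langle z_n,e_*\rangle\le\tfrac14\qquad(N\le n\le n_1).\tag{3.14}$$

**Step 3.** *The remaining data.*

Let $\nu=\chi e_*+\sqrt{1-\chi^2}\,e_\perp$ and $g_1(x)=\frac12(\langle x,\nu\rangle-\chi/2)_+^2$. Take
$$\Theta_1(x,y)=g_1(y)-g_1(x),\quad M=W=0,\quad T_t=P_E,\quad F=I,\quad f\equiv e_Q,\quad x_1=0.$$
Then $0\in\Omega$, and $q=P_\Omega e_Q$ has norm at most $1$. Whatever weights in $[\frac14,\frac34]$ are used outside $[\epsilon N,2N]$, the iterates
$$x_{n+1}=\eta_ne_Q+\tfrac12x_n+(\tfrac12-\eta_n)P_Ey_n$$
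stay in the unit ball of $E$. So the problem has size $2$.

The resolvent is $J_1^{\Theta_1}x=x-\frac12(\langle x,\nu\rangle-\chi/2)_+\nu$. Hence
$$u_n=x_n-\tfrac\chi2\big(\langle x_n,e_*\rangle-\tfrac12\big)_+\nu,\tag{3.15}$$
and consequently
$$\|x_{n+1}-U_nx_n\|\le2\eta_n+\chi^2\big(\langle x_n,e_*\rangle-\tfrac12\big)_+.\tag{3.16}$$

**Step 4.** *The iterates follow the reference path.*

For $\epsilon N\le n<N$, the nonexpansive mapping $P_EG_n$ moves $e_Q$ by $2\|\Lambda e_Q\|$. Therefore
$$\|x_{n+1}-e_Q\|\le(1-\eta_n)\|x_n-e_Q\|+K\omega_Q^2.$$
Since $\prod_{\epsilon N\le n<N}(1-\eta_n)=\epsilon$, we get $\|x_N-e_Q\|\le2\epsilon+KN\omega_Q^2\lesssim\epsilon$ for $N\ge\epsilon^{-3}$.

Next, $\sum_{N\le n<n_2}\eta_n\lesssim\epsilon$. As long as the last term of (3.16) has been zero since time $N$, Step 2 and the nonexpansiveness of $U_n$ give $\|x_n-z_n\|\le K\epsilon$. If $K\epsilon<\frac14$, then (3.14) and induction show that this term is zero for all $N\le n\le n_1$. Over the remaining $\tau$ steps it contributes at most $\tau\chi^2\lesssim\epsilon$.

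Thus $\|x_{n_2}-e_*\|\lesssim\epsilon$. Since $\|A\|,\|B\|\lesssim\epsilon$, also $\|P_Ey_{n_2}-e_*\|\lesssim\epsilon$. For $\epsilon$ small enough, $\langle P_Ey_{n_2},e_*\rangle\ge0.9$.

The $e_\perp$-components of $y_{n_2}$ and $u_{n_2}$ agree, so (3.15) gives $\langle y_{n_2},\nu\rangle\ge0.9\chi-0.25\chi$. Therefore
$$\mathrm{Res}(y_{n_2})\ge\tfrac12\big(\langle y_{n_2},\nu\rangle-\tfrac\chi2\big)\ge\frac\chi{14}\ge\frac{\epsilon}{14}\,(2n_2^{\,p})^{-1/4}.$$

**Step 5.** *One sequence of weights.*

On $[\epsilon N,2N]$ the increments are at most $1/(2\ell)\le\epsilon^{-3}n^{-p}$. Carry out the construction for values $N_1<N_2<\cdots$ with $\epsilon N_{k+1}\ge4N_k$. Join consecutive schedules linearly on $[2N_k,4N_k]$, where the increments are at most $1/n$, and keep $\delta_n$ constant elsewhere. This sequence has the required properties. ∎

**Corollary 3.4.** *In the setting of Theorem 3.1, let $T_{\mu_n}=\frac1n\sum_{t=1}^nT^t$ for a nonexpansive $T:C\to C$. Suppose that $\eta_n=O(n^{-p})$, where $0<p\le1$.*

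(i) *If $\Delta_n=O(n^{-p})$, then $\rho_n+\|y_n-Ty_n\|=O(Rn^{-p/4})$. No larger exponent is valid for all such parameter sequences.*

(ii) *For convex minimization data with $r_{k,n}\le1/b$, and with no condition on $\Delta_n$, we have $\rho_n+\|y_n-Ty_n\|=O(R(\log n)^{-c})$.*

*The constants depend only on $b$, $m$, $p$ and the constants in the hypotheses.*

**Proof.** Take for $X$ all bounded sequences. Then $\|\mu_{n+1}-\mu_n\|=2/(n+1)$ and $\|l_1^*\mu_n-\mu_n\|=2/n$, and we may use $\sigma_n=3/(n+1)$. Apply Theorems 3.1 and 3.3 for (i), and Theorem 3.2(ii) for (ii). ∎

**Corollary 3.5.** *Let $C_1,\dots,C_m\subset H$ be closed convex sets with nonempty intersection $Z$. For each $n$, let $Q_n$ be the product of the $m$ metric projections in an arbitrary order. Let $0\le\eta_n\le1/(n+1)$ and*
$$x_{n+1}=\eta_nx_1+\tfrac12x_n+(\tfrac12-\eta_n)Q_nx_n.$$
*Then there are $c,K>0$, depending only on $m$, such that*
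$$\max_k\operatorname{dist}(x_n,C_k)\le K\operatorname{dist}(x_1,Z)\,n^{-c}.$$

**Proof.** Let $q=P_Zx_1$ and $R=2\|x_1-q\|$; we may assume $R>0$. All iterates and intermediate points lie within $R/2$ of $q$. On that ball, the proximal mapping of $g_k=R\operatorname{dist}(\cdot,C_k)$ equals $P_{C_k}$.

So the iteration is (1.2) with $C=H$, $r_{k,n}=1$, $A=B=M=W=0$, $T_t=F=I$ and $f\equiv x_1$. It has size $R$, and $\mathrm{Res}(y_n)=\sum_k\operatorname{dist}(y_n,C_k)$. Since $[\eta_j]_n\le2/n$, Theorem 3.2(i) gives the claim. ∎

**Remark 3.6.** The results compare with [1] as follows.

(a) Theorem 3.1(i) contains the main theorem of [1]. It needs no slow variation and allows nonlinear $F$, but its method is known [3], [4]. The new content is quantitative. Under the hypotheses of Theorem 1.1 we have $\varepsilon_n\to0$, so (3.1) is a rate valid at every iterate, in every Hilbert space, for every problem of size $R$.

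(b) Slow variation cannot simply be dropped from the quantitative statement. Theorem 3.3 with $p=0$ gives one sequence of weights for which no uniform rate exists. Those examples satisfy all hypotheses of Theorem 3.2(i) except that $A$ and $B$ are not gradients.

(c) Some restriction on the means is needed in Theorem 3.2. Use the left regular Cesàro means of length $n!$, and let $T$ be the rotation of the plane through $2\pi/N!$. Take $F=I$, $f\equiv x_1$ with $\|x_1\|=1$, $\beta_n=\frac12$ and $\eta_n=1/(n+1)$, and let the other data be trivial. Then $\|x_N-x_1\|\le2\pi\sum_{n<N}n!/N!$, which tends to zero, while $T_{\mu_N}=0$. Hence $\rho_N\to1$ along this family of problems.

(d) Sharpness is claimed only for the exponent $1/4$, in the sense of Theorem 3.3. We have not determined the best exponents $c$ in Theorem 3.2, whether the logarithm there is necessary, or whether the power $2/3$ in $\sigma_n$ is optimal.
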